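# Quantum Least Squares with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted least squares fits a linear model to observations of unequal reliability. In many applications the weights span many orders of magnitude, and the cost of existing block-encoding algorithms grows polynomially with this range. We show that this dependence can be removed. Let $A$ be the data matrix, $W$ the weight matrix and $A_W^+=(A^\dagger WA)^{-1}A^\dagger W$. Our algorithm block-encodes $A_W^+$ with $\widetilde O(\chi^3)$ queries, where $\chi=\sup_{q\ge1}\|A^+_{W^q}\|$ for normalized $A$. By a theorem of Stewart and Todd, $\chi$ has an upper bound that depends on $A$ alone. The query bound therefore holds for all weights and, under general $\ell_2$-regularization, for all values of the regularization parameter. The precision required of the input is also independent of the weights.

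We prove a matching $\Omega(\chi^3)$ lower bound and determine how far the hypothesis can be weakened. If only $\|A_W^+\|$ and $\|A^+_{W^p}\|$ are bounded, for one fixed $p>1$, the query complexity at accuracy $\delta$ is $\delta^{-1/(p-1)+o(1)}$. At $p=1$, no weight-independent algorithm exists. The main tool is a well-conditioned spanning set for the column space of $WA$, built by quantum singular value transformation (QSVT) in superposition over all scales of the weights.

## 1 Introduction

Observations in a regression problem are rarely equally trustworthy. Given a data matrix $A\in\mathbb C^{N\times d}$ of full column rank, a vector $b$ and positive weights $W=\mathrm{diag}(w_1,\dots,w_N)$, *weighted least squares* (WLS) minimizes $\|\sqrt W(Ax-b)\|^2$. Its solution is
$$x=A_W^+b,\qquad A_W^+:=(A^\dagger WA)^{-1}A^\dagger W .$$

The ratio $\kappa_W=w_{\max}/w_{\min}$ is often enormous. This happens when constraints are imposed by heavy penalties, in electrical networks with very different conductances, and in the late iterations of interior point methods. General $\ell_2$-regularization is another example: a penalty $\lambda\|Lx\|^2$ adds the rows of $L$ to the data with weight $\lambda$.

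The standard quantum approach inverts $\sqrt WA$, whose condition number can grow as $\sqrt{\kappa_W}$. Yet the operator $A_W^+$ stays bounded however the weights are chosen. In this paper we show that the quantum query complexity stays bounded as well, with no dependence on the dimension.

**Organization of the paper:** The rest of Section 1 defines our condition number, reviews earlier work and summarizes the results. Section 2 fixes the input model. Section 3 constructs the projector onto the column space of $WA$. Section 4 derives the regression algorithms and the lower bounds, and Section 5 lists open problems. Appendix A bounds the condition number for three families of inputs.

### 1.1 Linear regression with ill-conditioned weights

Stewart [Ste89] and Todd [Tod90] showed that $\chi_A:=\sup_W\|A_W^+\|$ is finite, where $W$ ranges over all positive diagonal matrices. The observation goes back to Dikin. In fact $A_W^+$ is a convex combination of the zero-padded inverses of the nonsingular $d\times d$ submatrices of $A$ [BT90]. We need only the powers of the given weights:
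$$\chi(A,W):=\sup_{q\ge1}\|A^+_{W^q}\|\le\chi_A .$$
Indeed, two of these powers suffice. Below, $\alpha\ge\|A\|$ is the normalization of the block-encoding of $A$.

**Definition 1 (Conditioning of a weighted problem).** The pair $(A,W)$ is *$(p,\chi)$-conditioned* if $\alpha\|A_W^+\|\le\chi$, and $\alpha\|A^+_{W^q}\|\le\chi$ for at least one $q\ge p$.

Necessarily $\chi\ge1$. If $\chi\ge\alpha\chi(A,W)$, and in particular if $\chi=\alpha\chi_A$, the condition holds for every $p\ge1$.

### 1.2 Prior work

Kerenidis and Prakash [KP20] gave a quantum WLS algorithm with cost polynomial in the condition number of $\sqrt WA$. Chakraborty, Gilyén and Jeffery [CGJ19] improved it using block-encodings. Chakraborty, Morolia and Peduri [CMP23], whose paper is our starting point, treated general $\ell_2$-regularization. Their stated WLS cost is proportional to
$$\kappa_L\left(1+\frac{\sqrt{w_{\max}}\,\|A\|}{\sqrt\lambda\,\|L\|}\right),$$
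and preparing the weighted right-hand side from $|b\rangle$ costs a further factor $\sqrt{\kappa_W}$.

Recent linear system solvers are optimal in the condition number [GJL26, Low26]. Others replace it by a quantity that ignores small singular values on which the solution has little support [DLS26]. When applied to $\sqrt WA$, they still pay for the weights whenever lightly weighted rows determine a substantial part of $x$. Fast inversion [TAWL21] handles a large, easily inverted summand. For two blocks of rows, one can transform the generalized singular values at a cost set by the stacked matrix and the polynomial degree [Aha26]. This addresses two distinct weights. Row-sampling algorithms [AG23, LJ25] can avoid polynomial dependence on condition numbers, but take time polynomial in the dimension.

Classically, weight-independent *accuracy* was studied by Vavasis [Vav94], and for an iterative method by Bobrovnikova and Vavasis [BV01]. The closest precedent for weight-independent *cost* is the maximum-weight-basis preconditioner, analyzed in [MOT04] and used in a quantum interior point method in [MWA+23]. It bounds the condition number by a Stewart–Todd constant. However, it first selects and inverts $d$ independent rows of $A$, which takes time polynomial in the dimension. To our knowledge, no earlier algorithm for general weights has a query bound free of both the weight range and the dimension.

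### 1.3 Our contributions

Let $0<\nu\le\min\{1,\alpha\|x\|/\|b\|\}$ be known. One may take $\nu=1/4$ whenever $\|Ax-b\|^2\le\|b\|^2/2$. Table 1 summarizes Theorems 11, 14 and 15.

| Promise | Upper bound | Lower bound |
|---|---|---|
| $\alpha\chi(A,W)\le\chi$ | $\widetilde O(\chi^3/\nu)$ | $\Omega(\chi^3/\nu)$ |
| $(p,\chi)$-conditioned, fixed $p>1$ | $\mathrm{poly}(\chi/\nu)\,\delta^{-1/(p-1)-\eta}$ | $\Omega(\delta^{-1/(p-1)})$ |
| $(1,\chi)$-conditioned | must depend on $W$ | $\Omega(\kappa_W)$ |

*Table 1: Queries to $A$ needed to prepare $|x\rangle$ within error $\delta$. The constant $\eta>0$ is arbitrary.*

The gate overhead is polynomial in the length of a floating-point weight, so the range of the weights enters only through $\log\log\kappa_W$. The regularized algorithm (Corollary 12) needs neither a lower bound on $\lambda$ nor a nonsingular penalty matrix. Appendix A gives families with $\chi=O(1)$ in which the dimension, the number of weight scales and the condition number of $\sqrt WA$ are all unbounded.

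These bounds do not dominate the earlier ones on every input. For mild weights, $\chi^3$ can exceed the condition number of $\sqrt WA$. Also, $\nu$ measures the fit in the unweighted norm, whereas [CGJ19, CMP23] assume a small weighted residual.

Our algorithm starts from the identity $A_W^+=(RA)^+$, where $R$ is the orthogonal projector onto $\mathrm{col}(WA)$. To implement $R$, we filter, for each scale $2^j$, the vectors $z$ that the much heavier rows nearly annihilate. After those rows are cut off, the vectors $2^{-j}WAz$ have moderate norm and lie close to $\mathrm{col}(WA)$. Over all scales, they span that space stably. One query to $A$ serves all scales in superposition, and the errors from different scales form geometric series.

The spanning set is in the spirit of multilevel preconditioning [BPX90], which was brought to quantum algorithms in [DP24]. Here the levels are not known in advance and must be extracted from the oracle. Lemma 4 is a form of $K$-closedness from interpolation theory [Pis92]. The final state preparation uses Dalzell's kernel method [Dal24].

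## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean or spectral, $M^+$ is the Moore–Penrose inverse, and $|x\rangle=x/\|x\|$. Two states are *$\delta$-close* if their trace distance is at most $\delta$. The notation $\widetilde O$ hides powers of $\log(\chi/\delta\nu)$ only. Throughout, $R$ projects orthogonally onto $\mathrm{col}(WA)$, and $E_s$ projects onto the coordinates $i$ with $w_i\ge s$.

### 2.2 Quantum Input Models

**Definition 2 (Block-encoding [GSLW19]).** A unitary $U$ is an $(\alpha,a,\varepsilon)$-block-encoding of $M$ if
$$\|M-\alpha(\langle0^a|\otimes I)U(|0^a\rangle\otimes I)\|\le\varepsilon .$$

Rectangular matrices are padded with zeros, and the padding coordinates are excluded by flag qubits. We are given:

- an $(\alpha,a,\varepsilon_A)$-block-encoding $U_A$ of $A$, with $\alpha\ge\|A\|$;
- a unitary $U_b$ that prepares $|b\rangle$;
- an oracle $O_W:|i\rangle|0\rangle\mapsto|i\rangle|w_i\rangle$, where $w_i$ is an $m$-bit floating-point number.

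Inverses and controlled versions are allowed. The same entrywise access to $W$ is used for WLS in [CMP23]. In the sparse access model $\alpha=\sqrt{s_rs_c}$, for entries bounded by one and row and column sparsities $s_r,s_c$. In the quantum data structure model $\alpha=\|A\|_F$. In both, a query to $U_A$ has polylogarithmic cost [CGJ19, GSLW19].

### 2.3 Quantum Singular Value Transformation

**Theorem 3 (QSVT; [GSLW19], full version, Corollary 18, Lemma 22, Theorems 31 and 41).** Suppose we have a $(1,a,0)$-block-encoding of $M$, and let $\varepsilon,\Delta\in(0,1/2]$.

1. Let $f$ be a real even polynomial of degree at most $n$, with $|f|\le1$ on $[-1,1]$. Then $f(\sqrt{M^\dagger M})$ has an exact block-encoding with normalization one that uses at most $n$ queries. Replacing $M$ by another contraction $M'$ changes this operator by at most $4n\sqrt{\|M-M'\|}$.
2. Suppose no singular value lies in $(\Delta,2\Delta)$. Then the projector onto the left, or right, singular vectors with singular value at least $2\Delta$ has a $(1,\cdot,\varepsilon)$-block-encoding using $O(\Delta^{-1}\log(1/\varepsilon))$ queries. So does its complement.
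3. Suppose all nonzero singular values are at least $\Delta$. Then $M^+$ has a $(2/\Delta,\cdot,\varepsilon)$-block-encoding using $O(\Delta^{-1}\log(1/\Delta\varepsilon))$ queries.

Each query is accompanied by $O(a+1)$ gates. We also use the standard rules for products and linear combinations of block-encodings.

## 3 Algorithmic Primitives

This section constructs a block-encoding of $R$. We rescale so that $\alpha=1$, and assume
$$\|A\|\le1,\qquad \|Y\|\le\chi,\quad\text{where } Y:=A^+_{W^q}\text{ for some }q\ge p>1 .$$
The operator $Y$ appears only in the analysis.

### 3.1 Filtering at a Single Scale

For $s>0$ define the contraction
$$C_s:=\min(W/s,1)^pA,$$
where the minimum is taken on each diagonal entry. For every $z$, the norm $\|C_sz\|$ is nonincreasing in $s$, and
$$\|E_sAz\|\le\|C_sz\|\le\|(W/s)^pAz\|. \tag{1}$$
The next lemma reverses the second inequality after a small correction to $z$.

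**Lemma 4 (Splitting).** We have $\|W^pAYW^{-p}\|\le\chi$. Moreover, for each $s>0$, every $z$ can be written as $g+e$ with
$$\|e\|\le\chi\|C_sz\|,\qquad\|(W/s)^pAg\|\le\chi\|C_sz\| .$$

*Proof.* The function $F(\zeta)=W^\zeta AYW^{-\zeta}$ is entire, and its norm depends only on $\mathrm{Re}\,\zeta$. Both $F(0)=AY$ and
$$F(q)=W^qA(A^\dagger W^qA)^{-1}A^\dagger=(AY)^\dagger$$
have norm at most $\chi$. The three-lines theorem gives $\|F(p)\|\le\chi$.

Put $e=YE_sAz$ and $g=Y(I-E_s)Az$. These sum to $z$ because $YA=I$. The bound on $e$ follows from (1). The bound on $g$ follows from $(W/s)^pAg=F(p)(I-E_s)C_sz$. ∎

Our filter is the Dirichlet kernel, which is also used for gapless filtering in [DLS26]. For odd $n$, define the even polynomial $f_n$ of degree $n-1$ and the operator $S_s$ by
$$f_n(\sin\vartheta)=\frac{\sin n\vartheta}{n\sin\vartheta}=\frac1n\sum_{|r|\le(n-1)/2}\cos2r\vartheta,\qquad S_s:=f_n\Big(\sqrt{C_s^\dagger C_s}\Big).$$

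**Lemma 5 (One filter).** The operator $S_s$ is a contraction, and for all $z$,
$$\|C_sS_sz\|\le\min\{\|C_sz\|,\ \|z\|/n\},\qquad\|z-S_sz\|\le n\|C_sz\| .$$

*Proof.* The two formulas for $f_n$ give $|\sigma f_n(\sigma)|\le1/n$ and $|f_n(\sigma)|\le1$ on $[-1,1]$. Since $1-\cos2r\vartheta\le2|\sin r\vartheta|\le2|r||\sin\vartheta|$, we also have $|1-f_n(\sigma)|\le n|\sigma|$. Expand $z$ in an eigenbasis of $C_s^\dagger C_s$. ∎

The matrix $C_s$ need not have a spectral gap, so a single filter has error only inverse linear in its degree. We obtain geometric convergence by moving the threshold between filters. Fix a parameter $h\ge4\chi$ and set
$$\gamma=\frac1{p-1},\qquad\rho=h^\gamma,\qquad\theta=2\chi\rho^{-p}. \tag{2}$$
Let $n$ be the least odd integer that is at least $\rho^p=h\rho$. Then $n\le2h\rho$ and $\theta\le\rho\theta=2\chi/h\le1/2$. For an integer $k\ge1$, define the contraction
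$$T_s:=S_{\rho^ks}\cdots S_{\rho^2s}S_{\rho s}.$$

**Lemma 6 (Filtering with a moving threshold).** For all $z$ and $0\le t\le k$,
$$\|C_{\rho^ks}T_sz\|\le\theta^k\|C_sz\|,\qquad\|T_sz-z\|\le2n\|C_sz\|,\qquad\|C_{\rho^ts}T_sz\|\le3n\theta^t\|C_sz\| .$$

*Proof.* Split $z=g+e$ at $s$. Lemmas 4 and 5, together with (1), give
$$\|C_{\rho s}S_{\rho s}z\|\le\|C_{\rho s}g\|+\frac{\|e\|}n\le\chi\Big(\rho^{-p}+\frac1n\Big)\|C_sz\|\le\theta\|C_sz\| .$$
Let $z^{(0)}=z$ and $z^{(t)}=S_{\rho^ts}z^{(t-1)}$. By induction,
$$\|C_{\rho^ts}z^{(t)}\|\le\theta^t\|C_sz\| .$$
For $t=k$ this is the first claim. By Lemma 5 and monotonicity in $s$,
$$\|z^{(t+1)}-z^{(t)}\|\le n\|C_{\rho^{t+1}s}z^{(t)}\|\le n\theta^t\|C_sz\| .$$
Summing gives $\|z^{(k)}-z^{(t)}\|\le2n\theta^t\|C_sz\|$. The case $t=0$ is the second claim. The third follows from $\|C_{\rho^ts}z^{(k)}\|\le\|C_{\rho^ts}z^{(t)}\|+\|z^{(k)}-z^{(t)}\|$. ∎

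### 3.2 Combining All Scales

Let $J$ be a finite interval of integers such that each $w_i$ lies in $[2^{j-1},2^j)$ for some $j\in J$. The exponent range of the floating-point format will do. Write $D_j=2^{-j}W$. The following estimates are the reason that $|J|$ never enters the query complexity.

**Lemma 7 (Summing over scales).** For all $r>0$ and all vectors $(y_j)_{j\in J}$,
$$\Big\|\sum_jD_j(I-E_{2^jr})y_j\Big\|\le2r\Big(\sum_j\|y_j\|^2\Big)^{1/2}, \tag{3}$$
$$\Big\|\sum_jD_jE_{2^jr}y_j\Big\|\le\rho r\Big(\sum_j\|(D_j/r)^py_j\|^2\Big)^{1/2}. \tag{4}$$

*Proof.* Fix a coordinate with weight $w$, and put $\omega_j=w/(2^jr)$. These numbers form a geometric sequence of ratio $1/2$. Hence
$$\sum_{\omega_j<1}\omega_j^2\le\frac43,\qquad\sum_{\omega_j\ge1}\omega_j^{2-2p}\le1+\frac1{4^{p-1}-1}\le1+\gamma\le4^\gamma\le\rho^2 .$$
Apply Cauchy–Schwarz over $j$ in this coordinate, then sum over the coordinates. ∎

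For a target error $\varepsilon\in(0,1/2]$, choose
$$\beta=(42\,n\rho\chi)^\gamma,\qquad k=\left\lceil\frac{\log(60\rho\beta\chi^2/\varepsilon)}{\log(h/2\chi)}\right\rceil,\qquad\Lambda=\beta\rho^k. \tag{5}$$
Define $B:\bigoplus_{j\in J}\mathbb C^d\to\mathbb C^N$ by
$$Bz:=\sum_{j\in J}D_j(I-E_{2^j\Lambda})\,A\,T_{2^j\beta}\,z_j .$$

**Lemma 8 (A well-conditioned spanning set).** The operator $B$ satisfies
$$\|(I-R)B\|\le\frac\varepsilon{20\chi},\qquad\|B^\dagger u\|\ge\frac{\|u\|}{4\chi}\quad\text{for all }u\in\mathrm{col}(WA).$$

*Proof. First inequality.* Split $T_{2^j\beta}z_j=g_j+e_j$ at $s=2^j\Lambda$. By Lemmas 4 and 6, both $\|e_j\|$ and $\|(D_j/\Lambda)^pAg_j\|$ are at most $\chi\theta^k\|z_j\|$. We have
$$Bz=\sum_jD_jAg_j-\sum_jD_jE_{2^j\Lambda}Ag_j+\sum_jD_j(I-E_{2^j\Lambda})Ae_j .$$
The first sum lies in $\mathrm{col}(WA)$. Applying (4) and (3) to the other two gives
$$\|(I-R)B\|\le(\rho+2)\Lambda\chi\theta^k\le3\rho\beta\chi\,(2\chi/h)^k\le\frac\varepsilon{20\chi}.$$

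*Second inequality.* Let $u\in\mathrm{col}(WA)$ be a unit vector. We find $z$ with $\|z\|\le2\chi$ and $\|Bz-u\|\le1/2$. This suffices, since then $2\chi\|B^\dagger u\|\ge|\langle u,Bz\rangle|\ge1/2$.

Let $u_j$ be the part of $u$ on the rows with weights in $[2^{j-1},2^j)$, and put $z_j=YD_j^{-1}u_j$. On these rows $D_j$ lies between $1/2$ and $1$. Using Lemma 4 and $YA=I$, we get
$$\|z_j\|\le2\chi\|u_j\|,\qquad\|D_j^pAz_j\|\le\chi\|u_j\|,\qquad\sum_jD_jAz_j=WAYW^{-1}u=u. \tag{6}$$
The $u_j$ are orthogonal, so $\|z\|\le2\chi$. With $y_j=A(T_{2^j\beta}z_j-z_j)$,
$$Bz-u=\sum_jD_j(I-E_{2^j\Lambda})y_j-\sum_jD_jE_{2^j\Lambda}Az_j. \tag{7}$$
By (4) and (6), the second sum has norm at most $\rho\chi\Lambda^{1-p}\le\rho\chi\beta^{1-p}$.

For the first sum, write $s_{j,t}=2^j\beta\rho^t$ and $c_j=\chi\beta^{-p}\|u_j\|$. From (1) and (6),
$$\|C_{s_{j,t}}z_j\|\le\rho^{-pt}c_j\le\theta^tc_j .$$
Lemma 6 and (1) now give
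$$\|y_j\|\le2nc_j,\qquad\|E_{s_{j,t}}y_j\|\le(3n+1)\theta^tc_j\le4n\theta^tc_j\quad(0\le t\le k).$$
Decompose
$$I-E_{2^j\Lambda}=(I-E_{s_{j,0}})+\sum_{t=0}^{k-1}(I-E_{s_{j,t+1}})E_{s_{j,t}},$$
and apply (3) to each of the $k+1$ terms. Since $\rho\theta\le1/2$, the first sum in (7) has norm at most
$$\Big(4n\beta+8n\rho\beta\sum_{t\ge0}(\rho\theta)^t\Big)\chi\beta^{-p}\le20\,n\rho\chi\beta^{1-p}.$$
Therefore $\|Bz-u\|\le21\,n\rho\chi\beta^{1-p}=1/2$. ∎

### 3.3 Robust Projection onto a Weighted Column Space

We now return to a general normalization $\alpha$.

**Theorem 9 (Weight-independent projection).** Suppose $\alpha\|A^+_{W^q}\|\le\chi$ for some $q\ge p>1$. Let $\varepsilon\in(0,1/2]$ and $\ell=\log_2(4\chi/\varepsilon)$. A $(1,\cdot,\varepsilon)$-block-encoding of $R$ can be implemented with at most $Q$ queries to $U_A$ and $O_W$, where:

1. $Q=O(\chi^2\ell^2)$ if $p\ge1+\ell^2$.
2. $Q=(2\chi)^{O(1)}\varepsilon^{-1/(p-1)-\eta}$ for any fixed $p>1$ and $\eta>0$. The implied constant depends only on $p$ and $\eta$.

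It suffices that $\varepsilon_A\le c\,\alpha(\varepsilon/Q)^2$ for an absolute constant $c>0$. The circuit uses $Q\cdot\mathrm{poly}(a,m,\log(NQ/\varepsilon))$ further gates.

*Proof.* Rescale so that $\alpha=1$.

*Encoding $B$.* Factor $B=\Phi\cdot\bigoplus_jAT_{2^j\beta}$, where
$$\Phi^\dagger|i\rangle=|i\rangle\otimes\sum_{j\in J:\ w_i<2^j\Lambda}2^{-j}w_i\,|j\rangle .$$
The second factor in this expression has norm at most $2\Lambda$. It is a scaled, shifted and truncated copy of $\sum_{r<2^b}2^{-r}|r\rangle$, which is a product vector on $b=O(m)$ qubits. To block-encode $\Phi^\dagger/(2\Lambda)$, read $w_i$, prepare and shift this product state, flag indices outside $J$, rotate an ancilla to set the scale, and uncompute $w_i$.

For each $t$, the direct sum $\bigoplus_jC_{2^j\beta\rho^t}$ is block-encoded by one query to $U_A$, followed by a rotation with amplitude $\min(w_i/(2^j\beta\rho^t),1)^p$. The polynomial $f_n$ is the same for all $j$. Theorem 3(1) therefore implements the $t$-th filter at every scale with $O(n)$ queries in total. Thus $B/(2\Lambda)$ costs $O(kn)$ queries.

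*Precision.* Suppose $A$, the diagonal factors and $\Phi/(2\Lambda)$ are encoded with error at most $\varepsilon_1\le1$. By Theorem 3(1), the matrix $\widetilde B$ actually encoded satisfies
$$\|\widetilde B-B\|\le2\Lambda\big(2\varepsilon_1+4kn\sqrt{2\varepsilon_1}\big)\le16\Lambda kn\sqrt{\varepsilon_1}.$$
Take $\varepsilon_1=(\varepsilon/(320\chi\Lambda kn))^2$, so that this is at most $\varepsilon/(20\chi)$.

*Extracting $R$.* Lemma 8 gives $\|(I-R)\widetilde B\|\le\varepsilon/(10\chi)$, and $\|\widetilde B^\dagger u\|\ge\|u\|/(5\chi)$ on $\mathrm{col}(WA)$. Since $R$ has rank $d$, exactly $d$ singular values of $\widetilde B$ are at least $1/(5\chi)$, and the others are at most $1/(10\chi)$.

Let $\widehat R$ project onto the top $d$ left singular vectors. Then $\widehat R=\widetilde BZ$ for some $Z$ with $\|Z\|\le5\chi$. As $R$ and $\widehat R$ are orthogonal projectors of equal rank,
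$$\|R-\widehat R\|=\|(I-R)\widehat R\|\le\varepsilon/2 .$$
Apply Theorem 3(2) to $\widetilde B/(2\Lambda)$, with $\Delta=1/(20\chi\Lambda)$ and error $\varepsilon/2$. The total number of queries is
$$O\big(\chi\Lambda kn\log(1/\varepsilon)\big). \tag{8}$$
The claims on $\varepsilon_A$ and on the gate count follow from the construction and the value of $\varepsilon_1$.

*Case 1.* The hypothesis is preserved when $p$ decreases, so take $p=1+\ell^2$ and $h=4\chi\le2^\ell$. Then (2) and (5) give $\rho\le2^{1/\ell}$, $n=O(\chi)$, $\beta=O(1)$ and $k=O(\ell)$. Hence $\Lambda=\beta\rho^k=O(1)$, and (8) is $O(\chi^2\ell^2)$.

*Case 2.* Take $h=(4\chi)^{1+\gamma/\eta}$. Then $\rho$, $n$ and $\beta$ are $(2\chi)^{O(1)}$. Also $h/(2\chi)\ge h^{\gamma/(\gamma+\eta)}$, so
$$\rho^{k-1}\le(h/2\chi)^{(k-1)(\gamma+\eta)}\le(60\rho\beta\chi^2/\varepsilon)^{\gamma+\eta}.$$
Substitute this into (8). Running the argument with $\eta/2$ in place of $\eta$ absorbs the logarithms. ∎

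For linear programming, the scaled Newton directions of a feasible primal–dual interior point method are the projections of a known vector onto $\mathrm{col}(DA)$ and its complement. Here $A^\dagger$ is the constraint matrix and the diagonal matrix $D$ depends on the iterate. Theorem 9 implements these projectors with $O(\alpha^2\chi_A^2\log^2(\alpha\chi_A/\varepsilon))$ queries at every iterate, however small the duality gap.

## 4 Quantum Least Squares with Arbitrary Weights

### 4.1 Quantum Weighted Least Squares

The projector $R$ turns the weighted problem into an unweighted one.

**Lemma 10 (Removing the weights).** The matrix $RA$ has full column rank and $(RA)^+=A_W^+$. In particular, $\sigma_{\min}(RA)=1/\|A_W^+\|$. The solution $x=A_W^+b$ satisfies $RAx=Rb$.

*Proof.* Since $A^\dagger WR=A^\dagger W$, we have $A_W^+R=A_W^+$, and hence $A_W^+RA=I$. So $RA$ is injective, and its range is all of the $d$-dimensional space $\mathrm{col}(WA)$. The operator $A_W^+$ is a left inverse that vanishes on the orthogonal complement of this range, so it equals $(RA)^+$. Finally, $RAx=(RA)(RA)^+b=Rb$. ∎

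**Theorem 11 (Quantum Weighted Least Squares with Arbitrary Weights).** Let $(A,W)$ be $(p,\chi)$-conditioned. For $\delta\in(0,1/2]$ and $\nu\in(0,1]$, put
$$\varepsilon=\frac{\delta\nu^2}{24\chi^2},\qquad\ell=\log_2\frac{4\chi}\varepsilon .$$
If $p\ge1+\ell^2$, the following hold.

1. A $(4\chi/\alpha,\cdot,\delta/\alpha)$-block-encoding of $A_W^+$ can be implemented with $O(\chi^3\ell^3)$ queries to $U_A$ and $O_W$. Here one may take $\nu=1$.
2. If $x=A_W^+b$ satisfies $\alpha\|x\|\ge\nu\|b\|$, a state $\delta$-close to $|x\rangle$ can be prepared with probability at least $2/3$, with a flag indicating success. This uses $O(\chi^3\ell^4/\nu)$ queries to $U_A$ and $O_W$, and $O(\chi\ell^2/\nu)$ queries to $U_b$.

For any fixed $p>1$ and $\eta>0$, both tasks can be done with $(2\chi/\nu)^{O(1)}\delta^{-1/(p-1)-\eta}$ queries.

In every case, it suffices that $\varepsilon_A/\alpha$ be inverse polynomial in $\chi/(\delta\nu)$. There are $\mathrm{poly}(a,m,\log N,\ell)$ further gates per query.

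*Proof.* Rescale so that $\alpha=\|b\|=1$. Theorem 9 provides a contraction $\widetilde R$ with $\|\widetilde R-R\|\le\varepsilon$. The matrix $\widetilde A$ encoded by $U_A$ is also within $\varepsilon$ of $A$.

*Part 1.* Put $M=RA$, $\widetilde M=\widetilde R\widetilde A$ and $G=\widetilde M-M$. Then $\|G\|\le2\varepsilon$, so Lemma 10 gives $\sigma_{\min}(\widetilde M)\ge1/(2\chi)$. The identity
$$\widetilde M^+-M^+=-\widetilde M^+GM^++(\widetilde M^\dagger\widetilde M)^{-1}G^\dagger(I-MM^+)$$
shows that $\|\widetilde M^+-A_W^+\|\le6\chi^2\|G\|\le\delta/2$. Theorem 3(3) encodes $\widetilde M^+$ within $\delta/2$, with $O(\chi\ell)$ uses of $\widetilde M$.

*Part 2.* We have $\nu\le\|x\|\le\chi$. For $\tau\in[\nu,\chi]$, consider the $N\times(d+1)$ matrix
$$M_\tau=R\,\big[\,A\ \ \ {-b/\tau}\,\big].$$
By Lemma 10 it annihilates $(x,\tau)$. Since $M_\tau M_\tau^\dagger\succeq MM^\dagger$, it has $d$ singular values that are at least $1/\chi$. So $(x,\tau)$ spans its kernel. Let $K_\tau$ be the projector onto this kernel.

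Using $\widetilde R$, $U_A$ and $U_b$, we block-encode a matrix $\widetilde M_\tau$ with normalization $1+1/\tau\le2/\nu$ and
$$\|\widetilde M_\tau-M_\tau\|\le3\varepsilon/\nu\le1/(4\chi).$$
It has $d$ singular values that are at least $3/(4\chi)$, and the last is at most $1/(4\chi)$. The unit kernel vector of $M_\tau$ is mapped by $\widetilde M_\tau$ to a vector of norm at most $3\varepsilon/\nu$. Its component along the top $d$ right singular vectors of $\widetilde M_\tau$ therefore has norm at most $4\chi\varepsilon/\nu$. Thus Theorem 3(2) encodes $K_\tau$ with error at most
$$5\chi\varepsilon/\nu\le\delta\nu/(4\chi),$$
with $O(\chi\ell/\nu)$ uses of $\widetilde M_\tau$.

Apply this encoding to the last basis vector. Accept if the ancillas are zero and the register lies in the span of the first $d$ basis vectors. With the exact $K_\tau$, the accepted vector would be
$$\frac{\tau\,x}{\tau^2+\|x\|^2},$$
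whose norm is at least $\nu/(2\chi)$. The relative error is therefore at most $\delta/2$. For every $\tau$, the accepted state is $\delta$-close to $|x\rangle$.

One of the $O(\ell)$ values $\tau=2^i\nu\le\chi$, $i\ge0$, satisfies $\tau\le\|x\|<2\tau$. For that value, the displayed vector has norm at least $2/5$. Trying each value a constant number of times succeeds with probability at least $2/3$.

Multiplying the number of uses of $\widetilde R$ by the bounds of Theorem 9 gives all the stated costs. ∎

The tolerance for $\varepsilon_A$ does not follow from continuity of the solution. The proof of Theorem 15 gives a perturbation of $A$ of size $O(1/\kappa_W)$ that changes $|x\rangle$ by a constant. The exact solution for $\widetilde A$ may thus be far from $x$, and the algorithm still returns $|x\rangle$.

### 4.2 General $\ell_2$-Regularization

As in [CMP23], we stack the data and penalty matrices. We keep $W$ and $\lambda$ outside the block-encoding.

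**Corollary 12 (Regularized Least Squares, Uniformly in $W$ and $\lambda$).** Let $A$ and $L$ have block-encodings with normalizations $\alpha_A\ge\|A\|$ and $\alpha_L\ge\|L\|$. Suppose $M=\binom AL$ has full column rank; $A$ and $L$ may each be rank deficient. Put $\alpha=\alpha_A+\alpha_L$, and let
$$x=(A^\dagger WA+\lambda L^\dagger L)^{-1}A^\dagger Wb,\qquad\chi\ge\alpha\,\chi(M,W\oplus\lambda I),\qquad0<\nu\le\min\Big\{1,\frac{\alpha\|x\|}{\|b\|}\Big\}.$$
Then a state $\delta$-close to $|x\rangle$ can be prepared with $\widetilde O(\chi^3/\nu)$ queries to $A$, $L$ and $W$, and $\widetilde O(\chi/\nu)$ queries to $U_b$. The input precision is as in Theorem 11. The choice $\chi=\alpha\chi_M$ is valid for all $W$ and all $\lambda>0$.

*Proof.* A linear combination of the two encodings gives a block-encoding of $M$ with normalization $\alpha$. Since $x=M^+_{W\oplus\lambda I}\binom b0$, Theorem 11 applies. ∎

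### 4.3 Lower Bounds

In this subsection, a *solver* succeeds with probability at least $2/3$, flags success, and then outputs a state $\delta$-close to $|x\rangle$. It may know $W$ and $b$ completely. We use the hybrid argument of [BBBV97].

**Lemma 13 (Two inputs).** Suppose two valid inputs share $W$ and $b$, have block-encodings $U$ and $U'$, and have solution states at trace distance $D$. Then every solver makes at least $(D-2\delta)/(3\|U-U'\|)$ queries.

*Proof.* Defer all measurements. After $T$ queries the two final vectors differ by at most $T\|U-U'\|$. Projecting onto success and normalizing increases this bound by a factor of at most $2\sqrt{3/2}<3$. The two conditional outputs must be at trace distance at least $D-2\delta$. ∎

**Theorem 14 (The Cubic Dependence Is Optimal).** Let $\chi\ge10$, $\nu\in(0,1]$ and $\delta\le1/5$. Under the promises $\alpha\chi(A,W)\le\chi$ and $\alpha\|x\|\ge\nu\|b\|$, every solver makes $\Omega(\chi^3/\nu)$ queries to $U_A$.

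*Proof.* Put $\mu=5/\chi\le1/2$ and $\alpha=2$. For $e\in\{0,\nu\mu^3\}$, let
$$A_e=\begin{pmatrix}\mu&e&0\\1&0&0\\0&\mu&0\\0&0&1\end{pmatrix},\qquad W=\mathrm{diag}(v,1,1,1),\qquad b=(0,1,0,\nu)^T .$$
With $\Gamma=v\mu^4+ve^2+\mu^2$, direct calculation gives
$$(A_e)^+_W=\frac1\Gamma\begin{pmatrix}v\mu^3&ve^2+\mu^2&-v\mu^2e&0\\ve&-v\mu e&v\mu^3+\mu&0\\0&0&0&\Gamma\end{pmatrix}.$$
For every $v>0$, each entry in the upper left $2\times3$ block of $(A_e)^+_W$ has modulus at most $1/\mu$. Replacing $W$ by $W^q$ only changes $v$. Hence $\alpha\chi(A_e,W)\le2\sqrt6/\mu\le\chi$. The third coordinate of $x$ is $\nu$, so $\alpha\|x\|\ge\nu\|b\|$.

Now take $v=1/(\nu\mu^4)$. For $e=0$, the second coordinate of $x$ vanishes. For $e=\nu\mu^3$,
$$x\propto\big((1+\nu)\mu^2,\ -1,\ 1+\nu(1+\nu)\mu^2\big),$$
so the second coordinate carries at least $2/7$ of the squared norm. Thus $D\ge\sqrt{2/7}>1/2$.

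Pad $X=A_e/2$ to a square matrix and encode it by
$$\begin{pmatrix}X&\sqrt{I-XX^\dagger}\\\sqrt{I-X^\dagger X}&-X^\dagger\end{pmatrix}.$$
We have $\|X\|\le2/3$, and this unitary is Lipschitz in $X$ on that ball. The two oracles therefore differ by $O(\nu\mu^3)$. Lemma 13 completes the proof. ∎

With $\nu=1$ in this example, the $(2,1)$ entries of the two matrices $(A_e)^+_W$ differ by $\Omega(\chi)$. Their block-encodings with normalization $O(\chi)$ thus differ by a constant, so Theorem 11(1) is also optimal up to logarithmic factors.

**Theorem 15 (The Threshold at $p=1$).** Let $\delta\le1/9$. Consider solvers for $(p,\sqrt2)$-conditioned inputs with $\nu=1/2$.

1. For $p>1$, every solver makes at least $(9\delta)^{-1/(p-1)}/54$ queries on some input.
2. For $p=1$ and any prescribed $\kappa_W\ge1$, every solver makes at least $\kappa_W/54$ queries on some input with that weight ratio.

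*Proof.* For $w\ge1$, take $\varphi\in[0,\pi/2]$ with $\sin\varphi\in\{0,w^{-p}\}$. Let $\alpha=1$ and
$$A_\varphi=\begin{pmatrix}\cos\varphi&0\\\sin\varphi&0\\0&1\end{pmatrix},\qquad W=\mathrm{diag}(1,w,1),\qquad b=(0,1,1)^T .$$
The two rows of $(A_\varphi)^+_{W^q}$ are
$$\frac{(\cos\varphi,\ w^q\sin\varphi,\ 0)}{\cos^2\varphi+w^q\sin^2\varphi}\qquad\text{and}\qquad(0,0,1).$$
For $1\le q\le p$ this matrix has norm at most $\sqrt2$, so both inputs are $(p,\sqrt2)$-conditioned.

The solutions are $(0,1)$ and $(\xi,1)$, with $w^{1-p}/2\le\xi\le1$. Both satisfy $\|x\|\ge\|b\|/2$, and $D=\xi/\sqrt{1+\xi^2}\ge w^{1-p}/3$. Since $A_\varphi$ is a rotation of $A_0$ through the angle $\varphi$, the oracles can be chosen within $\varphi\le2w^{-p}$ of each other. Lemma 13 gives
$$T\ge\frac{w^{1-p}/3-2\delta}{6w^{-p}}\ge\frac w{54}\qquad\text{whenever }w^{1-p}\ge9\delta .$$
For $p>1$, take $w=(9\delta)^{-1/(p-1)}$. For $p=1$, every $w$ is allowed. ∎

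## 5 Future Directions

The exponent three is optimal for $\chi(A,W)$. The hard instances of Theorem 14 have a much larger Stewart–Todd constant, and we do not know the optimal exponent under the stronger promise $\alpha\chi_A\le\chi$. Our lower bounds also concern general block-encodings, and it would be useful to have versions for sparse access.

The output is a quantum state, so the usual costs of loading data and reading out a solution remain. In particular, Theorem 9 removes the growing condition number from an interior point step, but it does not by itself give a faster linear programming algorithm.

Finally, our approximation of $A_W^+$ is a polynomial in $A$, $A^\dagger$ and diagonal matrices. In exact arithmetic it is therefore also a classical iterative method with $\widetilde O(\chi^3)$ rounds, each multiplying $A$ or $A^\dagger$ by at most $|J|$ vectors. Superposition removes the factor $|J|$. We do not know whether a classical matrix–vector algorithm can do the same.

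## A Bounds on the Condition Number

The following bounds involve neither the dimension nor the size of the weights.

**Lemma 16 (Three families).**

1. Suppose the $d$ heaviest rows of $A$ form an invertible matrix $A_1$. Then $\chi(A,W)\le3\|A\|\|A_1^{-1}\|^2$.
2. Suppose $A=(G+H)X$, where $X$ is invertible, $G$ is block diagonal with possibly rectangular blocks, and $H$ is strictly block lower triangular. Assume $\|Gy\|\ge\sigma\|y\|$ for all $y$, with $\sigma>0$, and $\|H\|\le\sigma/4$. If the weights are constant on each row block and nonincreasing from block to block, then $\chi(A,W)\le4\|X^{-1}\|/\sigma$.
3. Suppose $M=\binom AL$ has full column rank and $A,L\ne0$. Then for every $\lambda>0$,
$$\chi(M,I\oplus\lambda I)\le\|M\|\|M^+\|\max\{\|A^+\|,\|L^+\|\}.$$

*Proof.* Each hypothesis is preserved by raising the weights to a power $q\ge1$. It therefore suffices to treat $q=1$.

(1) Normalize $\|A\|=\|b\|=1$ and put $\kappa=\|A_1^{-1}\|\ge1$. Let $w_*$ be the smallest weight among the rows of $A_1$, and let $b_1$ be the corresponding part of $b$. The vector $A_1^{-1}b_1$ fits these rows exactly, so its weighted loss is at most $w_*(1+\kappa)^2$. The optimal $x$ has loss at least $w_*\|A_1x-b_1\|^2$. Hence $\|A_1x-b_1\|\le1+\kappa$, and $\|x\|\le\kappa(2+\kappa)\le3\kappa^2$.

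(2) Since $A_W^+=X^{-1}(G+H)_W^+$, we may assume $X=I$. Let $V$ be the diagonal matrix that assigns each block's weight to the corresponding columns. The blocks of $H(\zeta)=W^\zeta HV^{-\zeta}$ are those of $H$, multiplied by $\zeta$-th powers of numbers in $(0,1]$. So $H(\zeta)$ is bounded and analytic on the right half-plane, and has norm $\|H\|$ on the imaginary axis. By the Phragmén–Lindelöf principle, $\|H(1)\|\le\|H\|$.

The matrix $G+H(1)=WAV^{-1}$ has column space $\mathrm{col}(WA)$. Therefore
$$\|RAy\|\ge\|(G+H(1))y\|-2\|H\|\|y\|\ge\sigma\|y\|/4 ,$$
and Lemma 10 gives the claim.

(3) Normalize $\|M\|=1$. Put $P=(M^\dagger M)^{1/2}$, $Q_1=AP^{-1}$ and $Q_2=LP^{-1}$. The matrices $Q_1^\dagger Q_1$ and $Q_2^\dagger Q_2$ sum to $I$, so they have a common eigenbasis, with eigenvalues $c^2$ and $s^2=1-c^2$. The squared singular values of $PM^+_{I\oplus\lambda I}$ are
$$\frac{c^2+\lambda^2s^2}{(c^2+\lambda s^2)^2}.$$
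This equals one if $cs=0$, and is at most $\max\{c^{-2},s^{-2}\}$ otherwise. We have $Q_1Q_1^\dagger\succeq AA^\dagger$, and the two matrices have the same rank. So every nonzero $c$ is at least $1/\|A^+\|$. Likewise, every nonzero $s$ is at least $1/\|L^+\|$. The claim follows from $\|P^{-1}\|=\|M^+\|$. ∎

In family (2), the algorithm does not need to know $X$, $G$ or $H$, and the number of blocks is arbitrary. If $X$ and $G$ have bounded condition numbers and $\alpha=O(\|A\|)$, then $\sqrt WA$ has condition number $\Theta(\sqrt{\kappa_W})$. Theorem 11 nevertheless block-encodes $A_W^+$ with $O(\log^3(1/\delta))$ queries.
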